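\documentclass[10pt]{article}
\usepackage[a4paper,width=150mm,top=25mm,bottom=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\bKS}{\beta_{\mathsf{KS}}}
\newcommand{\RSB}{\mathsf{RSB}}

\title{On Zeros beyond Replica Symmetry:\\ Antiferromagnets on Sparse Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On the random $d$-regular graph, the hardcore model and the Ising and Potts antiferromagnets were recently shown to be zero-free, with high probability, near every interior point of the replica symmetric phase. We prove the converse at finite fugacity and positive temperature: no point at or beyond the replica symmetry breaking threshold has a neighborhood that is zero-free with high probability. For the Ising model, every disk centered at or beyond the Kesten--Stigum threshold contains any prescribed number of zeros with probability bounded away from zero. On the Erd\H{o}s--R\'enyi graph of fixed average degree $d>1$, we prove the same statement for the Ising model with probability tending to one. Thus the zeros approach a whole half-line of inverse temperatures, and not only the critical point.
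\end{abstract}

{\small\tableofcontents}

\section{Introduction}

The antiferromagnetic \emph{Ising model} on a graph $G=(V,E)$ at inverse temperature $\beta>0$ has partition function
\[
Z_G(\beta)=\sum_{\sigma\in\{\pm1\}^V}\exp\Big(\beta\sum_{uv\in E}\frac{1-\sigma_u\sigma_v}{2}\Big).
\]
For a uniformly random $d$-regular graph, a longstanding conjecture places four transitions at the \emph{Kesten--Stigum threshold} $\bKS(d)$, defined by $(d-1)\tanh^2(\bKS/2)=1$. They concern the tractability of counting, the mixing of local chains, long-range correlations, and the clustering of complex zeros of $Z_G$ near $\beta$; see \cite{BHLLR}.

Bencs, Huang, Lee, Liu and Regts \cite{BHLLR} proved one side of the statement about zeros: with high probability, $Z_G$ has no zeros near any fixed $\beta\in[0,\bKS)$. Chen, Wang and Zhang \cite{CWZ} obtained this independently, together with its analogues for the hardcore and Potts models. These results give polynomial-time counting algorithms.

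This paper concerns the other side. Nonanalyticity of the free energy prevents a zero-free region from containing $\bKS$ itself. It says nothing about any $\beta>\bKS$, and the answer there depends on the model. The frozen phase of the random energy model, for example, has zero-free neighborhoods of its real points \cite{Der,KK}. On the other hand, numerical cavity computations for a spin glass on the Bethe lattice predict that zeros touch the real axis throughout the glass phase \cite{MMNOS}.

\subsection{Main Results}

We show that sparse random antiferromagnets follow the second pattern. Let $\mathcal G_{n,d}$ be the uniform distribution on simple $d$-regular graphs with $n$ vertices, where $dn$ is even. All disks are open and do not depend on $n$.

\begin{theorem}[Ising Zeros]\label{thm:ising}
Let $d\ge3$, $\beta\ge\bKS(d)$ and $N\ge1$, and let $D$ be a disk centered at $\beta$. For $G\sim\mathcal G_{n,d}$,
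\[
\liminf_{n\to\infty}\Pr[Z_G\text{ has at least $N$ zeros in }D]>0 .
\]
Moreover, with probability $1-o(1)$, one can replace at most $18N$ edges of $G$ to obtain a $d$-regular graph whose partition function has at least $N$ zeros in $D$.
\end{theorem}

Call a model \emph{replica symmetric} if the spins at two independent uniform vertices $u,v$ satisfy
\[
\E\,\|\mu_{G,uv}-\mu_{G,u}\otimes\mu_{G,v}\|_{\mathrm{TV}}\to0,
\]
where $\mu_G$ is the Gibbs measure. We parametrize the hardcore model by its tree occupation density $\alpha$, so that the fugacity is $\alpha(1-\alpha)^{d-1}/(1-2\alpha)^d$. We parametrize the $q$-state Potts model by the weight $w$ of a monochromatic edge. By \cite[Theorem 1.8]{CWZ}, there are thresholds $\alpha_\RSB(d)$ and $w_\RSB(d,q)$ such that replica symmetry holds for $\alpha<\alpha_\RSB$ and $w>w_\RSB$, and fails for $\alpha>\alpha_\RSB$ and $0<w<w_\RSB$.

\begin{theorem}[Exact Zero-Free Range]\label{thm:iff}
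Let $d\ge3$ and $G\sim\mathcal G_{n,d}$.
\begin{enumerate}
\item[(a)] For $\alpha\in(0,1/2)$, the hardcore partition function is zero-free on some disk around $\alpha$ with probability $1-o(1)$ if and only if $\alpha<\alpha_\RSB(d)$.
\item[(b)] For $q\ge2$ and $w\in(0,1)$, the Potts partition function is zero-free on some disk around $w$ with probability $1-o(1)$ if and only if $w>w_\RSB(d,q)$.
\end{enumerate}
\end{theorem}

The ``if'' directions are due to \cite{CWZ}. On Erd\H{o}s--R\'enyi graphs we find zeros with high probability.

\begin{theorem}[Erd\H{o}s--R\'enyi Zeros]\label{thm:er}
Let $d>1$ and $\beta>0$ satisfy $d\tanh^2(\beta/2)\ge1$. For every $N\ge1$ and every disk $D$ centered at $\beta$, the Ising partition function of $G\sim G(n,d/n)$ has at least $N$ zeros in $D$ with probability $1-o(1)$.
\end{theorem}

Li, Shao, Shi and Yang \cite{LSSY} proved zero-freeness when $d\tanh^2(\beta/2)<1$. The two results together determine exactly which positive real points the zeros approach.

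Theorems \ref{thm:ising} and \ref{thm:iff} follow from one general statement. A spin system on $[q]$ is given by weights $\lambda\in(0,\infty)^q$ and a symmetric nonnegative matrix $A$, whose first row we assume to be positive. Its partition function is $Z_G=\sum_\sigma\prod_v\lambda_{\sigma_v}\prod_{uv\in E}A_{\sigma_u\sigma_v}$.

\begin{definition}\label{def:iso}
Fix $d\ge3$. The system is an \emph{isotropic antiferromagnet of strength} $\theta\in(0,1)$ if there are a positive probability vector $\pi$ and a positive vector $r$ such that
\[
\lambda_ar_a^d\propto\pi_a,\qquad A_{ab}=r_ar_bK(a,b),\qquad K(a,b)=1+\theta-\theta\,\frac{\mathbf 1\{a=b\}}{\pi_a}.
\]
A family $(\lambda(t),A(t))$, holomorphic near an open real interval $I$, is \emph{admissible} if it is an isotropic antiferromagnet at each $t\in I$, and its strength $\theta(t)$ is continuous and has no local minimum.
\end{definition}

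The Potts antiferromagnet is isotropic, and so is every two-spin system with $\det A<0$ (Section \ref{sec:prelim}).

\begin{theorem}[Zero-Freeness Implies Replica Symmetry]\label{thm:main}
Consider an admissible family on $G\sim\mathcal G_{n,d}$. Let $t_0\in I$, and let $D$ be a disk centered at $t_0$ on which the family is holomorphic.
\begin{enumerate}
\item[(a)] If $(d-1)\theta(t_0)>1$ and $Z_G$ is zero-free on $D$ with probability $1-o(1)$, then the model is replica symmetric at $t_0$.
\item[(b)] If $(d-1)\theta(t_0)^2>1$, then both conclusions of Theorem \ref{thm:ising} hold for every $N$, with $(q+1)(q+1)!\,N$ in place of $18N$.
\end{enumerate}
\end{theorem}

\begin{remark}[Lee--Yang Zeros]
The parameter $t$ may be the external field of the Ising model at a fixed $\beta>\bKS$. Part (b) then produces zeros near every point of the real interval of fields on which $(d-1)\theta^2>1$.
\end{remark}

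\begin{remark}[Interpolation]
Barvinok's method \cite{Bar} needs a zero-free neighborhood of a path ending at the target parameter. A singularity at the threshold alone leaves open a detour through the complex plane. For the models and parameters above, our results exclude a high-probability zero-free neighborhood of every such path. They do not give computational hardness.
\end{remark}

\begin{remark}[What Is Not Proved]
On regular graphs we do not show that $Z_G$ itself has a zero in $D$ with probability tending to one. In neither ensemble do we show that $D$ contains linearly many zeros. Proper colorings ($w=0$) are not covered.
\end{remark}

\subsection{Prior Work}

\paragraph{Zeros of Disordered Systems}
The closest results are \cite{BHLLR,CWZ,LSSY}. It is observed in \cite[Remark 4.4]{CWZ} that the zero-free region cannot be continued across the threshold. We know of no earlier proof, for these models, that zeros approach points strictly inside the glass phase. The idea that rare regions create singularities away from a critical point is due to Griffiths \cite{Gri}. In Theorem \ref{thm:er} the rare regions are subgraphs. A random regular graph looks the same around almost every vertex, so there they have to come from the Gibbs measure.

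\paragraph{Normal Families and Gadgets}
For worst-case graphs, Montel's theorem links zeros to instability of the tree recursion \cite{PR,dBBGPR}, and zero-freeness is known to imply spatial mixing under suitable hypotheses \cite{Gam,Reg}. Trees that implement prescribed fields appear in hardness reductions \cite{BGGS,GSV}. We borrow the normal-family argument and the use of tree gadgets. Those works may choose the graph, whereas we must find the gadgets in a typical one.

\paragraph{Limits of Gibbs Measures}
Our limit object is a version of the spin distributions of Panchenko \cite{Pan} and the Bethe state decompositions of Coja-Oghlan and Perkins \cite{CP}. We prove the properties that we need. The spectral obstruction to broadcast statistics beyond Kesten--Stigum, used in Section \ref{sec:ks} and Lemma \ref{lem:overlap}, is a known idea; see \cite{BMR}.

\section{Technical Overview}

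\subsection{Zeros and Cartan's Theorem}

Take $q+1$ disjoint edges $v_as_a$ of $G$. For a permutation $\tau$ of $[q+1]$, let $G^\tau$ have the edges $v_as_{\tau(a)}$ instead. For every complex parameter,
\begin{equation}\label{eq:alt}
\sum_\tau\operatorname{sgn}(\tau)\,Z_{G^\tau}=0 .
\end{equation}
Indeed, the contribution of a configuration $\sigma$ is a multiple of $\det(A_{\sigma_{v_a}\sigma_{s_b}})_{a,b}$, and this matrix has two equal rows. Zero-free functions that sum to zero are constrained by the following extension of Montel's theorem.

\begin{theorem}[Cartan \cite{Car}; see also {\cite[Chapter VIII]{Lang}} and \cite{Ere}]
Consider a sequence of $p$-tuples $(g_1,\dots,g_p)$ of zero-free holomorphic functions on a disk, each tuple summing to zero. Along a subsequence, there are $J\subseteq[p]$ and $k\in J$ such that the ratios $g_j/g_k$, $j\in J$, are locally uniformly bounded, and $\sum_{j\in J}g_j/g_k\to0$ locally uniformly.
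\end{theorem}

\begin{lemma}\label{lem:cartan}
Given $p$, $\kappa>0$ and a disk $D$ centered at $t$, there is $\varepsilon>0$ with the following property. If $g_1,\dots,g_p$ are holomorphic and zero-free on $D$ and sum to zero, and if $|t'-t|<\varepsilon$, then $|(g_j/g_k)(t')-(g_j/g_k)(t)|<\kappa$ for some $j\ne k$.
\end{lemma}
\begin{proof}
Apply Cartan's theorem to a sequence of counterexamples with $t'\to t$. Necessarily $|J|\ge2$. For $j\in J\setminus\{k\}$ the ratios $g_j/g_k$ are equicontinuous at $t$, a contradiction.
\end{proof}

For random edges, each $G^\tau$ is again an almost uniform regular graph. So it suffices to find, with positive probability, edges for which the numbers $Z_{G^\tau}$ are well separated at a real parameter $t$ and almost equal at an arbitrarily close real parameter $t'$. From here on we only need Gibbs measures at real parameters.

\paragraph{Rewiring}
In the large-$n$ limit, the Gibbs measure is a mixture of states, and each directed edge carries a cavity message that depends on the state. The law of the graph is invariant under rewiring. We deduce that the set of messages occurring in the graph is closed under the tree recursion. Thus any tree gadget can be applied to the available messages, in all states at once.

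\paragraph{A Switch}
Antiferromagnetism lets us manufacture the zero message. Using it, a long path shrinks a message by a factor $\theta^m$, and a full tree amplifies the result by $((d-1)\theta)^k$. We tune the product to a small constant at $t$. It is then negligible at any fixed $t'$ with $\theta(t')<\theta(t)$. If replica symmetry fails, there is a nonzero message to feed into this switch.

\subsection{Preliminaries}\label{sec:prelim}

\paragraph{Examples}
The Potts model satisfies Definition \ref{def:iso} with $\pi$ uniform and $\theta=(1-w)/(q-1+w)$. For the Ising model this is $\theta=\tanh(\beta/2)$.

For a two-spin system with $\det A<0$, take a positive solution of $u_a\propto\lambda_a(Au)_a^{d-1}$. Set $\pi_a\propto u_a(Au)_a$ and $r\propto Au$, scaled so that $K(a,b)=A_{ab}/(r_ar_b)$ satisfies $\sum_bK(a,b)\pi_b=1$. Every symmetric $2\times2$ matrix with this property has the required form. We have $\theta>0$ since $\det K=-\theta/(\pi_1\pi_2)$, and $\theta<1$ since $K(1,1)>0$ and $K(2,2)\ge0$.

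For the hardcore model, with spin $1$ meaning unoccupied, $\theta=\alpha/(1-\alpha)$. For the Ising model in a field, $\theta/(1+\theta)^2=\pi_1\pi_2(1-e^{-2\beta})$, so $\theta$ strictly decreases with the absolute value of the field. All these families are admissible.

\paragraph{Messages}
On a $d$-regular graph, the Gibbs measure is proportional to $\prod_v\pi(\sigma_v)\prod_{uv}K(\sigma_u,\sigma_v)$. For $\xi\in\R^q$ write $\pi(\xi)=\sum_a\pi_a\xi(a)$ and $|\xi|^2=\pi(\xi^2)$. Products of vectors are coordinatewise. A \emph{message} is an element of
\[
\cM=\{\xi\in\R^q:\pi(\xi)=0,\ \xi\ge-1\},
\]
and represents the distribution $\pi\cdot(1+\xi)$. We have
\begin{equation}\label{eq:K}
\sum_bK(a,b)\pi_b(1+\xi(b))=1-\theta\xi(a),
\end{equation}
so the tree recursion is
\[
1+F(\xi_1,\dots,\xi_{d-1})=\frac{\prod_i(1-\theta\xi_i)}{\pi\big(\prod_i(1-\theta\xi_i)\big)} .
\]
In particular, $F(\xi,0,\dots,0)=-\theta\xi$.

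The first row and column of $K$ are positive. Hence $F$ is continuous on $\cM^{d-1}$, every output satisfies $1+\xi(1)>0$, and every output of outputs satisfies $1+\xi>0$ in all coordinates. Let $\cX=F(F(\cM^{d-1})^{d-1})$ be the set of outputs of outputs. It is compact, contains $0$, and is closed under $F$. We write $\cX_t$ when the parameter matters.

\subsection{Proof of Theorems \ref{thm:ising} and \ref{thm:iff}}

A disk centered at $\beta\ge\bKS$ contains a disk centered at some $\beta'>\bKS$. So Theorem \ref{thm:ising} is the case $q=2$ of Theorem \ref{thm:main}(b).

The ``if'' directions of Theorem \ref{thm:iff} are \cite[Theorems 1.2 and 1.4]{CWZ}. Conversely, a disk centered at or beyond the threshold contains a real point $t_0$ at which replica symmetry fails. By Theorem \ref{thm:main}(a), it suffices to check that $(d-1)\theta(t_0)>1$. For the hardcore model, $(d-1)\theta\le1$ is the tree uniqueness condition $\alpha\le1/d$, which implies replica symmetry. For the Potts model this is Lemma \ref{lem:potts}. \qed

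\section{Reduction from Zeros to Cavity Messages}\label{sec:reduction}

Fix an admissible family and $t_0$ with $(d-1)\theta(t_0)>1$. We may shrink $I$ around $t_0$, and we assume that $(d-1)\theta>1$ on $I$. We state three inputs and deduce Theorem \ref{thm:main} from them. The inputs are proved in Sections \ref{sec:limit}--\ref{sec:ks}.

\subsection{Input 1: the limiting Gibbs measure}

Fix $\ell\ge1$. Let $\T$ be a path $v_0,\dots,v_\ell$ with leaves attached so that every path vertex has degree $d$. We call the leaves \emph{slots}, and number them so that slots $1$ and $2$ are adjacent to $v_0$. A \emph{mark} is a locally injective homomorphism $\T\to G$.

Sample an infinite sequence of independent uniform marks. Pulling back the Gibbs measure at $t$ gives a random probability measure on spin configurations of the disjoint union $\T_1\sqcup\T_2\sqcup\cdots$ of copies of $\T$. The space of such measures is compact and metrizable in the weak topology. So for a finite set $\cT\subset I$, every sequence of $n$ has a subsequence along which these measures converge jointly in distribution to some $\mu=(\mu_t)_{t\in\cT}$. We also refer to $\T_i$ as mark $i$. The \emph{tail} is the intersection over $k$ of the $\sigma$-algebras generated by the spins of marks $k,k+1,\dots$.

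A \emph{profile} is a tuple $x=(x_t)_{t\in\cT}$ of tail-measurable functions, with $x_t$ taking values in $\cX_t$. We use the norm $\|\cdot\|$ of $\bigoplus_tL^2(\mu_t)$ on profiles, and let $F$ act on them pointwise.

\begin{proposition}[Proved in Section \ref{sec:limit}]\label{prop:limit}
Almost surely the following hold.
\begin{enumerate}
\item[(a)] Each slot $s$ has a profile $\xi_s$ such that, under each $\mu_t$ and conditionally on the tail, the marks are independent and mark $i$ has law proportional to
\begin{equation}\label{eq:law}
\prod_{v\in V(\T_i)}\pi(\sigma_v)\prod_{uv\in E(\T_i)}K(\sigma_u,\sigma_v)\prod_{s\text{ slot of }\T_i}\big(1+\xi_s(\sigma_s)\big).
\end{equation}
\item[(b)] There is a norm-closed set $\cS$ of profiles that contains every $\xi_s$ and is closed under $F$. Every assignment of elements of $\cS$ to the slots of $\T$ is approximated, to any given precision, by the slot profiles of infinitely many marks.
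\end{enumerate}
\end{proposition}

Call $\mu_t$ \emph{trivial} if all slot profiles vanish at $t$. In that case the marks are independent, and each carries the stationary Markov chain with transition matrix $K(a,b)\pi_b$.

\subsection{Input 2: a switch}

\begin{proposition}[Proved in Section \ref{sec:switch}]\label{prop:switch}
If $I$ is small enough, then almost surely the following hold.
\begin{enumerate}
\item[(a)] We have $0\in\cS$. Hence $\cS$ is closed under $x\mapsto(-\theta(t)x_t)_t$.
\item[(b)] Let $t,t'\in\cT$ satisfy $\theta(t')<\theta(t)$. Let $0<\gamma\le\gamma_0(t)$, where $\gamma_0(t)>0$ depends only on the system at $t$. For every $x\in\cS$ and $\eta>0$ there is $\zeta\in\cS$ such that, pointwise,
\[
\tfrac12\gamma|x_t|\le|\zeta_t|\le2d\gamma|x_t|\qquad\text{and}\qquad|\zeta_{t'}|\le\eta .
\]
\end{enumerate}
\end{proposition}

\subsection{Input 3: nontriviality beyond Kesten--Stigum}

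\begin{proposition}[Proved in Section \ref{sec:ks}]\label{prop:ks}
If $(d-1)\theta(t)^2>1$, then for every sufficiently large odd $\ell$, almost surely $\mu_t$ is not trivial.
\end{proposition}

\subsection{Proof of Theorem \ref{thm:main}}

Let $\tau$ permute the slots of the first $k$ marks. With probability $1-o(1)$, these marks are injective and vertex-disjoint. On that event, define $G^\tau$ by attaching slot $\tau(s)$ to the path vertex that was adjacent to slot $s$. This operation is a bijection on the set of simple $d$-regular graphs with $k$ disjoint injective marks. So the law of $G^\tau$ with its marks is within $o(1)$ in total variation of the law of $G$ with its marks.

Let $W$ be the partition function of the path vertices of a mark, given the spins at its slots. It is positive because $K(1,\cdot)>0$. Writing $\sigma^i$ for the slot spins of mark $i$, we have
\begin{equation}\label{eq:ratio}
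\frac{Z_{G^\tau}(t)}{Z_G(t)}=\E_{\sigma\sim\mu_{G,t}}\prod_{i\le k}\frac{W((\sigma\circ\tau)^i)}{W(\sigma^i)} .
\end{equation}
The right side is a continuous functional of the pulled-back measure. We denote it by $Z_\tau(t)$, both for finite $n$ and in the limit.

\begin{proposition}\label{prop:zeros}
Let $D_1,\dots,D_M$ be disks centered at $t_1,\dots,t_M\in I$ on which the family is holomorphic. Suppose that, for a subsequential limit, the probability that none of $\mu_{t_1},\dots,\mu_{t_M}$ is trivial exceeds $p\ge0$. Call a graph \emph{bad} if its partition function has zeros in at least $M/(q+1)!$ of the disks. Then along a further subsequence:
\begin{enumerate}
\item[(a)] with probability at least $p$, replacing at most $(q+1)M$ edges turns $G$ into a bad $d$-regular graph;
\item[(b)] $G$ is bad with probability bounded away from zero.
\end{enumerate}
\end{proposition}

\begin{proof}
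Consider distinct marks indexed by $(j,a)\in[M]\times[q+1]$. A tuple $\tau=(\tau_1,\dots,\tau_M)$ of permutations of $[q+1]$ acts by attaching slot $1$ of mark $(j,\tau_j(a))$ to mark $(j,a)$. Let $\xi_{ja}$ be the profile of slot $1$ of mark $(j,a)$. Let $y_{ja}$ be the message from $v_0$ to this slot, computed by $F$ from the other slots. By \eqref{eq:K} and \eqref{eq:law},
\begin{equation}\label{eq:tilt}
Z_\tau(t)=\int\prod_{j,a}\frac{1-\theta\,\pi(y_{ja}\,\xi_{j\tau_j(a)})}{1-\theta\,\pi(y_{ja}\,\xi_{ja})}\,d\mu_t .
\end{equation}
Since all messages lie in $\cX_t$, every numerator and denominator lies between two positive constants depending only on $t$.

Given $\kappa>0$ and $t_1',\dots,t_M'$, call the tuple of marks \emph{separating} if, whenever $\tau$ and $\tau'$ differ in exactly one coordinate $j$,
\begin{equation}\label{eq:sep}
\Big|\frac{Z_\tau(t_j)}{Z_{\tau'}(t_j)}-1\Big|>2\kappa\qquad\text{and}\qquad\Big|\frac{Z_\tau(t'_j)}{Z_{\tau'}(t'_j)}-1\Big|<\kappa .
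\end{equation}

\emph{Step 1: separation at $t_j$.} Choose $\delta>0$ so that the following event $\mathcal E$ has probability greater than $p$: for each $j$, some slot profile $x_j$ has norm at least $\delta$ in $L^2(\mu_{t_j})$. Choose $m$ so that $\rho=\theta^{2m}$ is at most $1/2$ at every $t_j$.

Work on $\mathcal E$. Suppose that $\zeta_j\in\cS$ satisfies $\frac12\gamma|x_j|\le|\zeta_j|\le2d\gamma|x_j|$ at $t_j$. Assign to the slots of mark $(j,a)$ the profiles
\[
\rho^a\zeta_j\ \text{ at slot }1,\qquad\rho^{a(q+1)}\zeta_j\ \text{ at slot }2,\qquad0\ \text{ at all other slots}.
\]
These belong to $\cS$ by Proposition \ref{prop:switch}(a). For this assignment $y_{ja}=-\theta\rho^{a(q+1)}\zeta_j$. So the product of the numerators of block $j$ in \eqref{eq:tilt} is
\begin{equation}\label{eq:block}
\prod_a\big(1+\theta^2\rho^{a(q+1)+\tau_j(a)}|\zeta_j|^2\big)=1+\theta^2|\zeta_j|^2\sum_a\rho^{a(q+1)+\tau_j(a)}+O(|\zeta_j|^4).
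\end{equation}
Different permutations give different sets of exponents. Since $\rho\le1/2$ at $t_j$, they give different sums there. Fix $\gamma\le\min_j\gamma_0(t_j)$ small enough. Then at $t_j$, the difference of \eqref{eq:block} for two permutations has constant sign and absolute value at least $c|\zeta_j|^2$, for a constant $c>0$.

All other factors in \eqref{eq:tilt} are common to $\tau$ and $\tau'$, and are bounded above and below. Integrating, we obtain the first inequality of \eqref{eq:sep} for some $\kappa>0$ depending only on $\delta,\gamma$ and $t_1,\dots,t_M$. In particular, $\kappa$ does not depend on the points $t_j'$.

\emph{Step 2: collapse at $t_j'$.} Let $\varepsilon$ satisfy Lemma \ref{lem:cartan} for $(q+1)!$ functions, this $\kappa$, and each of the disks. Since $\theta$ has no local minimum, there are $t_j'\in I$ with $|t_j'-t_j|<\varepsilon$ and $\theta(t_j')<\theta(t_j)$. Pass to a further subsequence so that $\cT$ contains these points as well. This does not change $\Pr[\mathcal E]$.

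By Proposition \ref{prop:switch}(b), we can choose $\zeta_j$ as in Step 1 and arbitrarily small at $t_j'$. Then \eqref{eq:block} gives the second inequality of \eqref{eq:sep}. The expression \eqref{eq:tilt} is continuous in the slot profiles. So by Proposition \ref{prop:limit}(b), a separating tuple of actual marks exists on $\mathcal E$.

\emph{Step 3: finite graphs.} For large $k$, the first $k$ marks contain a separating tuple with probability greater than $p$. This is an open condition on $\mu$. By the portmanteau theorem, the same holds for all large $n$ in the subsequence. By symmetry, a fixed tuple of marks is separating with probability bounded away from zero.

Take a separating tuple of disjoint injective marks in $G$. Fix $j$ and all coordinates of $\tau$ except $\tau_j$. The $(q+1)!$ functions $\operatorname{sgn}(\tau_j)Z_{G^\tau}$ sum to zero by \eqref{eq:alt}. By \eqref{eq:sep}, the ratio of any two of them changes by more than $\kappa$ between $t_j$ and $t_j'$. By Lemma \ref{lem:cartan}, one of them has a zero in $D_j$.

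Averaging over $\tau$ shows that some $G^\tau$ is bad, which proves (a). Each $G^\tau$ is within $o(1)$ of uniform, so a union bound over $\tau$ proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For (a), Proposition \ref{prop:zeros}(b) with $M=1$ and $p=0$ shows that every subsequential limit $\mu_{t_0}$ is almost surely trivial. The vertices $v_0$ of two marks are independent uniform vertices. Their joint spin law therefore converges in probability to $\pi\otimes\pi$, which gives replica symmetry.

For (b), take $M=(q+1)!\,N$ disjoint disks inside $D$, centered at points of $I$ with $(d-1)\theta^2>1$. Choose $\ell$ so that Proposition \ref{prop:ks} applies at all their centers. Then Proposition \ref{prop:zeros} applies to every subsequential limit and every $p<1$. Both conclusions follow.
\end{proof}

\section{Structure of the limiting Gibbs measure}\label{sec:limit}

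We prove Proposition \ref{prop:limit}. The following properties pass to the limit.
\begin{enumerate}
\item[(L1)] The law of $\mu$ is invariant under finite permutations of the marks.
\item[(L2)] Given the slot spins, the spins on the paths follow the Gibbs rule.
\item[(L3)] For a finitely supported permutation $\tau$ of the slots, define $\mu^\tau$ as follows. At each $t$, reweight the law of the slot spins by the product in \eqref{eq:ratio}, replace $\sigma$ by $\sigma\circ\tau$, and resample the paths. Then $\mu^\tau$ has the same law as $\mu$.
\item[(L4)] For a directed edge $e$ of $\T_1$, consider the restriction of $\mu$ to the ordered endpoints of $e$ and to the marks $2,3,\dots$. Its law does not depend on $e$.
\end{enumerate}
Here (L3) comes from the bijection in Section \ref{sec:reduction} and the continuity of $\mu\mapsto\mu^\tau$. Property (L4) holds because a uniform mark maps $e$ to a uniform directed edge of $G$. There are countably many $\tau$, so any almost sure property of $\mu$ holds for all $\mu^\tau$ simultaneously.

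\subsection{Factorization}

Fix $t$ and a configuration of mark $1$. For $k\ge2$, let $p_k$ be its conditional probability given the marks $k,k+1,\dots$. By (L1) and martingale convergence, $\E\int p_k^2\,d\mu_t$ does not depend on $k$. Since $p_k$ is a conditional expectation of $p_2$, it follows that $p_k=p_2$ almost surely. Letting $k\to\infty$, we see that mark $1$ is independent of all other marks given the tail. The same holds for every mark. This is the standard contraction argument for exchangeable sequences \cite{Kal}.

Take the conditional law, given the tail, of the slot spins of the first $k$ marks. Reweight it by $\prod_{i\le k}W(\sigma^i)^{-1}$. The result is a product over marks. If $\tau$ permutes these slots, the same construction for $\mu^\tau$ gives the same measure up to relabeling. So it is also a product over the rewired marks.

Now let $\tau$ exchange one slot of a mark with a slot of another mark. We find that each slot is independent of the remaining slots of its mark. Thus the reweighted law is a product over all slots. Write the factor of slot $s$ as $\pi\cdot(1+\xi_s)$, with $\xi_s\in\cM$. Together with (L2), this gives \eqref{eq:law}. The construction also shows:
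\begin{enumerate}
\item[(R)] Passing from $\mu$ to $\mu^\tau$ permutes finitely many of the $\xi_s$, and changes the norms of tail-measurable functions by bounded factors.
\end{enumerate}

Use $F$ to propagate messages from the slots to every directed edge $e$ of a mark, and call the result $\xi_e$. Given the tail, the spins on an edge $uv$ have law proportional to
\[
\pi_a(1+\xi_{u\to v}(a))\,K(a,b)\,\pi_b(1+\xi_{v\to u}(b)).
\]
If $u$ is a path vertex, then $\xi_{u\to v}$ is an output of $F$, so $u$ has spin $1$ with positive conditional probability. By (L4), this holds at every vertex. We can therefore recover $\xi_{u\to v}$ from the law above by conditioning on $b=1$. Applying (L4) again gives:
\begin{enumerate}
\item[(E)] For a directed edge $e$ of $\T_1$, the joint law of $\xi_e$ and the restriction of $\mu$ to the marks $2,3,\dots$ does not depend on $e$.
\end{enumerate}
By (E), every $\xi_e$ is almost surely an output of $F$. Messages leaving path vertices then lie in $\cX_t$, and by (E) so do all messages. This proves part (a).

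\subsection{The set of available profiles}

Let $X_i$ be the vector of slot profiles of mark $i$.

\begin{lemma}\label{lem:recur}
Almost surely, $X_1$ is a limit point of the sequence $(X_i)$.
\end{lemma}
\begin{proof}
For $i>m$, let $X_i^m$ be the conditional expectation of $X_i$ given the marks $1,\dots,m$, taken under each $\mu_t$. By (L1), $\varepsilon_m=\E\|X_i-X_i^m\|$ equals the expected error in approximating $X_1$ from the marks $2,\dots,m+1$. Since $X_1$ is tail-measurable, $\varepsilon_m\to0$.

Fix $\eta>0$. The $X_i^m$ are uniformly bounded functions of finitely many spins. So they are covered by a deterministic number $C(m,\eta)$ of sets of diameter at most $\eta$. Among $m+1,\dots,m+k$, call $i$ \emph{isolated} if no other of these indices $i'$ has $\|X_i-X_{i'}\|\le3\eta$. Each covering set accounts for at most one isolated index with $\|X_i-X_i^m\|\le\eta$. Hence a given index is isolated with probability at most $C(m,\eta)/k+\varepsilon_m/\eta$.

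By (L1), for every $i_0$ this also bounds the probability that $\|X_1-X_i\|>3\eta$ for all $i\ge i_0$. Let $k\to\infty$ and then $m\to\infty$.
\end{proof}

Let $\cS$ be the set of limit points of the sequence of slot-$1$ profiles. It is closed and does not depend on mark $1$. By (R), it is unchanged by rewiring. By Lemma \ref{lem:recur}, it contains the profile of slot $1$ of mark $1$. By (E) and (L1), it contains every $\xi_e$.

Take any assignment of distinct slots to the slot positions of $\T$, and rewire so that they become the slots of mark $1$. Apply the preceding facts to $\mu^\tau$ and use (R). The message from $v_0$ to $v_1$ lies in $\cS$. Moreover, the vector of chosen profiles is a limit point of the original sequence $(X_i)$.

Every tuple of elements of $\cS$ is a limit of tuples of profiles of distinct slots. So $\cS$ is closed under $F$, and every assignment of elements of $\cS$ is a limit point of $(X_i)$. This proves part (b). \qed

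\section{Construction of the switch}\label{sec:switch}

We prove Proposition \ref{prop:switch}. Define \emph{terms} recursively: the identity is a term, and if $\Phi_1,\dots,\Phi_{d-1}$ are terms, then so is $\xi\mapsto F(\Phi_1(\xi),\dots,\Phi_{d-1}(\xi))$. Terms are closed under composition. Each term acts continuously on every $\cX_t$, fixes $0$, and maps $\cS$ into itself.

\begin{lemma}\label{lem:gap}
For every $t$ and $\xi\in\cX_t$, there are terms $\Phi$ with $\Phi(\xi)$ arbitrarily close to $0$.
\end{lemma}
\begin{proof}
Let $Y$ be the closure of the set of values $\Phi(\xi)$, and let $Y_j=\{y\in Y:y(1)=\dots=y(j)\}$. These sets are compact and closed under $F$. We show by induction that they are nonempty. This suffices, since $Y_q\subseteq\{0\}$.

Suppose that $Y_j\ne\emptyset$ and $j<q$. Put
\[
g(y)=\log\frac{1+y(j+1)}{1+y(1)},\qquad \tilde g(y)=\log\frac{1-\theta y(j+1)}{1-\theta y(1)} .
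\]
Then $g(F(y_1,\dots,y_{d-1}))=\sum_i\tilde g(y_i)$. If $g(y)\ne0$, then $\tilde g(y)$ has the opposite sign. We claim that it also has strictly smaller absolute value.

To see this, suppose that $y(a)<y(b)$. Since $K(a,a)\ge0$, we have $(1+\theta)\pi_a\ge\theta$. So \eqref{eq:K} gives
\[
1-\theta y(b)\ge(1+\theta)\pi_a(1+y(a))\ge\theta(1+y(a)).
\]
The first inequality is strict if $a\ne1$, and the second is strict if $a=1$. Hence
\[
\frac{1-\theta y(a)}{1-\theta y(b)}=1+\frac{\theta(y(b)-y(a))}{1-\theta y(b)}<\frac{1+y(b)}{1+y(a)},
\]
which proves the claim.

Suppose that $g$ has no zero on $Y_j$. Since $y\mapsto F(y,\dots,y)$ reverses its sign, $g$ takes both signs. Let $g(y^-)<0<g(y^+)$ be the values closest to zero on the two sides. Starting from $F(y^-,\dots,y^-)$, replace the arguments by $y^+$ one at a time. The value of $g$ goes from positive to negative, in steps of size
\[
\tilde g(y^-)-\tilde g(y^+)<g(y^+)-g(y^-).
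\]
So some value lies strictly between $g(y^-)$ and $g(y^+)$, a contradiction. Thus $Y_{j+1}\ne\emptyset$.
\end{proof}

\begin{lemma}\label{lem:attract}
If $I$ is small enough, there is a term $\Psi$ whose derivative at $0$ has norm less than $1$ for every $t\in I$.
\end{lemma}
\begin{proof}
The derivative of a term at $0$ is a scalar, given by a polynomial in $\theta$. At $t_0$, the closure of the set of these scalars contains $1$ and is closed under $(c_1,\dots,c_{d-1})\mapsto-\theta\sum_ic_i$. Suppose that it misses $(-1,1)$, and let $c^-<0<c^+$ be its elements closest to zero. Replacing $c^-$ by $c^+$ one argument at a time crosses the gap in steps of size $\theta(c^+-c^-)$. This is impossible, since $\theta<1$. So some term works at $t_0$, and by continuity it works nearby.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:switch}]
(a) For $t\in\cT$, let $U_t$ be an open ball around $0$ in $\cX_t$ on which $|\Psi(\xi)|\le c|\xi|$, for some $c<1$. By Lemma \ref{lem:gap} and compactness, there are terms $\Phi_1,\dots,\Phi_m$ such that every $\xi\in\cX_t$, for every $t\in\cT$, is mapped into $U_t$ by one of them. Choose smaller balls $U_t'\subseteq U_t$ that every $\Phi_j$ maps into $U_t$. Choose $k$ with $\Psi^k(U_t)\subseteq U_t'$ for all $t$.

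For $x\in\cS$ let $b(x)=\sum_t\mu_t(x_t\notin U_t')$. Each $\Psi^k\circ\Phi_j$ maps $U_t'$ into itself, and every other point is mapped into $U_t'$ by at least one of these terms. So $b(\Psi^k\Phi_jx)\le(1-1/m)\,b(x)$ for some $j$. Iterating gives elements of $\cS$ with $b$ arbitrarily small. Applying a high power of $\Psi$ then gives elements of arbitrarily small norm. Since $\cS$ is closed, $0\in\cS$. The second assertion follows from $F(x,0,\dots,0)=-\theta x$.

(b) Let $T(\xi)=F(\xi,\dots,\xi)$ and $\Lambda=(d-1)\theta\in(1,d)$. Then $T(\xi)=-\Lambda\xi+O(|\xi|^2)$. The relative errors along an orbit leaving $0$ form a geometric series. So at each parameter there is $c_0>0$ such that
\begin{equation}\label{eq:amp}
\tfrac12\Lambda^k|\xi|\le|T^k(\xi)|\le2\Lambda^k|\xi|\qquad\text{whenever }\Lambda^k|\xi|\le c_0 .
\end{equation}
Put $\gamma_0(t)=c_0(t)/(d\max_{\xi\in\cM}|\xi|)$. For large $m$, choose $k\ge0$ with $\Lambda(t)^k\theta(t)^m\in[\gamma,d\gamma]$, and let $\zeta=T^k((-\theta)^mx)\in\cS$. The bounds at $t$ follow from \eqref{eq:amp}. At $t'$ we have
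\[
\Lambda(t')^k\theta(t')^m\le d\gamma\,\big(\theta(t')/\theta(t)\big)^m\to0\qquad(m\to\infty).
\]
So \eqref{eq:amp} at $t'$ gives $|\zeta_{t'}|\le\eta$ for large $m$.
\end{proof}

\section{Nontriviality beyond Kesten--Stigum}\label{sec:ks}

We prove Proposition \ref{prop:ks}. Fix $\varphi\in\R^q$ with $\pi(\varphi)=0$ and $\pi(\varphi^2)=1$. Let $c_i$ be the Gibbs expectation of $\varphi(\sigma_{v_0})\varphi(\sigma_{v_\ell})$ in mark $i$. If $\mu_t$ is trivial and $\ell$ is odd, then $c_i=-\theta^\ell$ for all $i$.

Let $\mathsf A$ be the adjacency matrix of $G$. The matrix counting nonbacktracking walks of length $\ell$ is
\[
(d-1)^{\ell/2}\Big(U_\ell-\frac{U_{\ell-2}}{d-1}\Big)\Big(\frac{\mathsf A}{2\sqrt{d-1}}\Big),
\]
where $U_\ell$ is the Chebyshev polynomial of the second kind. The polynomial in parentheses is nonnegative on $[1,\infty)$, and is at least $-(\ell+1)d/(d-1)$ on $[-1,1]$. By Friedman's theorem \cite{Fri}, with high probability the least eigenvalue of $\mathsf A$ is at least $-2\sqrt{d-1}-o(1)$.

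Evaluate the quadratic form of this matrix at $(\varphi(\sigma_v))_v$, and divide by the number $nd(d-1)^{\ell-1}$ of walks. With high probability,
\[
\E[c_i\mid G]\ge-\|\varphi\|_\infty^2(\ell+1)(d-1)^{-\ell/2}-o(1)\ge-\theta^\ell/3,
\]
where the last step holds for large $\ell$ since $\theta\sqrt{d-1}>1$.

Given $G$, the $c_i$ are independent and bounded. By Chebyshev's inequality, the event $k^{-1}\sum_{i\le k}c_i<-\theta^\ell/2$ has probability $O(1/k)+o(1)$. This event is open, so its probability in the limit is $O(1/k)$. For every $k$, it contains the event that $\mu_t$ is trivial. \qed

\section{Zeros on Erd\H{o}s--R\'enyi graphs}\label{sec:er}

We prove Theorem \ref{thm:er}. Here the switch can be built from the geometry of the graph, and \eqref{eq:alt} is replaced by a relation among any three members of a long list of graphs. The second feature is what gives high probability.

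Put $\theta=\tanh(\beta/2)$. Up to a nonvanishing factor, $Z_G=\sum_\sigma\prod_{uv}(1-\theta\sigma_u\sigma_v)$, and we use $\theta$ as the variable. By passing to $N$ disjoint smaller disks, it suffices to find one zero in a disk $D\subset\{0<|\theta|<1\}$ centered at a positive $\theta_+$ with $d\theta_+^2>1$. We write $\langle\cdot\rangle$ for Gibbs averages.

\subsection{The overlap does not vanish}

Let $Q_G=n^{-2}\sum_{u,v}\langle\sigma_u\sigma_v\rangle^2=\langle R^2\rangle$, where $R$ is the overlap of two independent Gibbs samples.

\begin{lemma}\label{lem:overlap}
If $\theta\in(0,1)$ and $d\theta^2>1$, then $\lim_{\delta\to0}\limsup_n\Pr[Q_G\le\delta]=0$.
\end{lemma}
\begin{proof}
Otherwise there are a subsequence and $\delta_n\to0$ for which the events $\mathcal E_n=\{Q_G\le\delta_n\}$ have probability bounded away from zero.

\emph{The local law.} Let $B$ be a ball of fixed radius around a uniform vertex, and let $G^\circ=G-B$. Condition on $B$ and on the number of edges leaving each of its vertices. The outer endpoints $u_1,\dots,u_k$ of these edges are independent of $G^\circ$, and are within $o(1)$ of independent uniform vertices.

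The marginal of $\mu_G$ on $G^\circ$ has density between $e^{-\beta k}$ and $e^{\beta k}$ with respect to $\mu_{G^\circ}$. So $Q_{G^\circ}\le e^{2\beta k}Q_G+o(1)$. For nonempty $J\subseteq[k]$, the average of $\langle\prod_{j\in J}\sigma_{u_j}\rangle_{G^\circ}^2$ over independent uniform endpoints is $\langle R^{|J|}\rangle_{G^\circ}\le Q_{G^\circ}$, since odd moments vanish.

Thus on $\mathcal E_n$, outside an event of probability $o(1)$, the spins at $u_1,\dots,u_k$ are within $o(1)$ of uniform under $\mu_{G^\circ}$. The marginal of $\mu_G$ on $B$ is then within $o(1)$ of the Ising measure on $B$ with free boundary. Consequently, on $\mathcal E_n$, vertex averages of Gibbs expectations of bounded local functions converge in probability. Their limits are the expectations for the broadcast process with edge correlation $-\theta$ on the Poisson$(d)$ Galton--Watson tree with root $o$.

\emph{A positive form.} Let $\mathsf A$, $\mathsf D$ and $\mathsf B$ be the adjacency, degree and nonbacktracking matrices. With high probability, all eigenvalues of $\mathsf B$ except the Perron eigenvalue have modulus at most $\sqrt d+o(1)$ \cite{BLM}. The Ihara--Bass formula reads
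\[
\det(\mathsf I+s\mathsf B)=(1-s^2)^{|E|-n}\det H(s),\qquad H(s)=\mathsf I+s\mathsf A+s^2(\mathsf D-\mathsf I).
\]
By continuity from $H(0)=\mathsf I$, the matrix $H(s)$ is positive definite with high probability for each fixed $0<s<1/\sqrt d$.

Let $y_v$ be a bounded function of the spins and the graph in a fixed ball around $v$, vanishing when $\deg v$ is large. By the local law, on the tree we have
\begin{equation}\label{eq:form}
\E\Big[(1-s^2)y_o^2+\sum_{u\sim o}\big(s^2y_o^2+s\,y_oy_u\big)\Big]\ge0 .
\end{equation}
By unimodularity, this form is continuous in the norm $(\E(1+\deg o)y_o^2)^{1/2}$. So \eqref{eq:form} holds for every $y$ of finite norm.

\emph{A test function.} Put $m=d\theta>\sqrt d$, and let
\[
y_o=\lim_{k\to\infty}(-m)^{-k}\sum_{\operatorname{dist}(o,v)=k}\sigma_v .
\]
This martingale is bounded in $L^2$. We have $\E[y_o\mid\sigma_o]=\sigma_o$, and $V=\E y_o^2$ satisfies $V=1+dV/m^2$.

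The expected sum over $u\sim o$ in \eqref{eq:form} is $d$ times an expectation over two independent trees joined by the edge $ou$. Let $Y,Y'$ be the martingale limits in these two trees. Then $y_o=Y-Y'/m$, $y_u=Y'-Y/m$ and $\E YY'=-\theta$. So $y$ has finite norm, and the left side of \eqref{eq:form} equals
\begin{align*}
&(1-s^2)V+s^2d\Big[V(1+m^{-2})+\frac{2\theta}m\Big]-sd\Big[\theta(1+m^{-2})+\frac{2V}m\Big]\\
&\qquad=(1-ms)\Big(V-\frac{(dV+1)s}{m}\Big).
\end{align*}
At $s=1/m$ the last factor is $1-m^{-2}>0$. Hence the form is negative for $s$ slightly larger than $1/m$. Since $1/m<1/\sqrt d$, this contradicts \eqref{eq:form}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:er}}

Fix $\eta\in(0,1)$ and let $L=\lceil3/\eta\rceil$. Below we choose $\theta_-\in(0,\theta_+)$ and integers $\ell,\Delta$, none depending on $n$.

\paragraph{The Gadget}
Take two centers $c,c'$. Attach $\Delta$ paths to each, ending at independent uniform vertices $u_i$ and $u_i'$ of a host graph $G_0$. The path lengths are independent copies of $\ell+e$, where $e$ takes the values $0,1,2$ with probabilities proportional to $\theta_+\theta_-$, $\theta_++\theta_-$ and $1$. This choice gives
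\[
\E(-\theta_+)^e=\E(-\theta_-)^e=0 .
\]
For $j\in[L]$, obtain $G_j$ by also joining $c$ to $c'$ with a path of length $j$. Add isolated vertices so that the number $n_0$ of new vertices is a fixed constant. Let $G_0\sim G(n-n_0,d/n)$, and label the vertices at random.

Each $G_j$ is within $o(1)$ of $G(n,d/n)$ in total variation. To see this, condition on the lengths and on the endpoints being distinct. The density of $G_j$ with respect to $G(n,d/n)$ is then proportional to the number of ways to locate the gadget and the added isolated vertices. Divided by the appropriate power of $n$, this number is bounded. By local convergence, it tends in probability to a positive constant.

Summing out the connecting path gives $Z_{G_j}=U+(-\theta)^jU'$, where the polynomials $U,U'$ do not depend on $j$. For real $\theta\in(0,1)$, the ratio $X=U'/U\in[-1,1]$ is the correlation of $\sigma_c$ and $\sigma_{c'}$ without the connecting path.

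\paragraph{Three Zero-Free Graphs Force Continuity}
With $z=-\theta$ and distinct $i,j,k\in[L]$,
\[
(z^j-z^k)Z_{G_i}+(z^k-z^i)Z_{G_j}+(z^i-z^j)Z_{G_k}=0 .
\]
The coefficients do not vanish on $D$. If the three partition functions are zero-free on $D$, the ratio of the first two summands omits $0$ and $-1$. It is also bounded at $\theta_+$. By Montel's theorem, all such ratios are equicontinuous at $\theta_+$.

Now $Z_{G_i}/Z_{G_j}=(1+z^iX)/(1+z^jX)$, whose derivative in $X\in[-1,1]$ is bounded away from zero for real $\theta$ near $\theta_+$. So for every $\delta>0$ there is $\varepsilon=\varepsilon(\delta,L,D)>0$ with the following property:
\begin{equation}\label{eq:cont}
\text{if three of the $Z_{G_j}$ are zero-free on $D$ and $\theta_+-\theta_-<\varepsilon$, then }|X(\theta_+)-X(\theta_-)|<\delta .
\end{equation}

\paragraph{The Correlation Jumps}
Let $\theta\in\{\theta_+,\theta_-\}$. Let $a_i=(-\theta)^{\ell+e_i}$ be the coupling carried by the $i$th path at $c$, and put $s^2=\Delta\,\E a_i^2$. Write
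\[
\prod_i(1+a_i\sigma_c\sigma_{u_i})=C+\sigma_cS,\qquad g=\sum_ia_i\sigma_{u_i},
\]
where $C$ and $S$ do not depend on $\sigma_c$. Define $C',S',g'$ at $c'$ in the same way. Then $X=\langle SS'\rangle/\langle CC'\rangle$, with averages taken in $G_0$.

The $a_i$ are independent and centered. For fixed $\sigma$ and $s\le1$, orthogonality gives
\[
\E g^2=s^2,\qquad\E(C-1)^2\le\cosh(s^2)-1\le s^4,\qquad\E(S-g)^2\le\sinh(s^2)-s^2\le s^6 .
\]
Therefore
\begin{equation}\label{eq:err}
\E|\langle gg'\rangle|\le s^2,\qquad\E|\langle CC'\rangle-1|\le3s^2,\qquad\E|\langle SS'\rangle-\langle gg'\rangle|\le3s^4 .
\end{equation}

We next bound $|\langle gg'\rangle|$ from below at $\theta_+$. We have
\[
\langle gg'\rangle=\frac{s^2}{\Delta}\sum_{i,k}\epsilon_i\epsilon_k'\Gamma_{ik},\qquad\Gamma_{ik}=\langle\sigma_{u_i}\sigma_{u_k'}\rangle .
\]
Here the $\epsilon_i,\epsilon_k'$ are independent of each other and of $\Gamma$. They have mean $0$ and variance $1$, and are bounded by $\theta_+^{-2}$. We use the Kolmogorov--Rogozin inequality \cite{Rog} in the following form: if at least $h$ coefficients satisfy $|b_i|\ge b$, then
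\[
\Pr\Big[\Big|\sum_ib_i\epsilon_i\Big|\le x\Big]=O\Big(\frac{1+x/b}{\sqrt h}\Big),
\]
with a constant depending only on $\theta_+$.

Given $G_0$, the average of the $\Gamma_{ik}^2$ has mean $Q_{G_0}$ and variance at most $2/\Delta$. By Lemma \ref{lem:overlap}, there is $Q_0>0$, depending only on $\eta,d,\theta_+$, such that this average is at least $Q_0$ with probability at least $1-\eta$ for large $\Delta$ and $n$. On this event, at least $Q_0\Delta/2$ rows each have at least $Q_0\Delta/4$ entries with $\Gamma_{ik}^2\ge Q_0/4$.

Let $\upsilon\in(0,1)$. In the next three bounds, constants depend only on $Q_0$ and $\theta_+$. For each such row, $b_i=\sum_k\Gamma_{ik}\epsilon_k'$ satisfies $|b_i|\le\upsilon\sqrt\Delta$ with probability $O(\upsilon+\Delta^{-1/2})$. By Markov's inequality, at least half of these rows have $|b_i|>\upsilon\sqrt\Delta$, except with probability $O(\upsilon+\Delta^{-1/2})$. A second application of the inequality gives $|\sum_ib_i\epsilon_i|>\upsilon^2\Delta$, except with probability $O(\upsilon+\Delta^{-1/2})$. Fix $\upsilon$ so small that, for large $\Delta$ and $n$,
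\begin{equation}\label{eq:anti}
\Pr\big[|\langle gg'\rangle|>\upsilon^2s^2\big]\ge1-2\eta\qquad\text{at }\theta_+ .
\end{equation}

\paragraph{Choice of Parameters}
Put $s_0^2=\eta\upsilon^2/6$ and $\delta=\upsilon^2s_0^2/24$. These constants do not depend on $\theta_-$. Now choose $\theta_-$ with $0<\theta_+-\theta_-<\varepsilon(\delta,L,D)$. Take $\ell$ large, and choose $\Delta$ so that $s(\theta_+)\in[s_0/2,s_0]$. Note that $\Delta\to\infty$ as $\ell\to\infty$.

By \eqref{eq:err}, \eqref{eq:anti} and Markov's inequality, with probability at least $1-4\eta$,
\[
|X(\theta_+)|\ge\upsilon^2s(\theta_+)^2/3\ge2\delta .
\]
On the other hand, $s(\theta_-)\le s_0(\theta_-/\theta_+)^\ell$. So for large $\ell$, \eqref{eq:err} gives $|X(\theta_-)|<\delta$ with probability at least $1-\eta$.

By \eqref{eq:cont}, with probability at least $1-5\eta$, at most two of the $Z_{G_j}$ are zero-free on $D$. Averaging over $j$, we obtain
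\[
\Pr[Z_G\text{ is zero-free on }D]\le2/L+5\eta+o(1)\le6\eta+o(1).
\]
Since $\eta$ was arbitrary, the theorem follows. \qed

\appendix
\section{A second moment bound for the Potts model}

\begin{lemma}\label{lem:potts}
If $0<w<w_\RSB(d,q)$, then $(d-1)\theta>1$.
\end{lemma}
\begin{proof}
By \cite[Theorem 1.8]{CWZ}, both replica symmetry and the Bethe formula
\[
n^{-1}\log Z_G\to\log q+\tfrac d2\log\big(1-(1-w)/q\big)
\]
fail for $0<w<w_\RSB$. If $d=q=3$, tree uniqueness holds for all $w\in(0,1)$ \cite{GGY}, so there is no such $w$. In the remaining cases we assume $(d-1)\theta\le1$ and prove the Bethe formula. Since also $\theta\le1/(q-1)$, these cases satisfy $d\theta^2(q+2)\le3$.

Work in the configuration model. Take a vertex labeling with empirical distribution $\rho$, and a symmetric positive edge weight $J$. The usual count of matchings by edge type (see \cite[Appendix A]{BHLLR}) gives
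\[
\E\prod_{uv}J=\exp\Big(\frac{dn}2\max_\Gamma\big\{\E_\Gamma\log J-\mathrm{KL}(\Gamma\,\|\,\rho\otimes\rho)\big\}+o(n)\Big),
\]
where $\Gamma$ ranges over symmetric couplings of $\rho$ with itself. The maximum is at most $\log\E_{\rho\otimes\rho}J$, with equality if $\sum_b\rho_bJ(a,b)$ does not depend on $a$.

Use the normalized edge weight $K$, for which $\E_{\rho\otimes\rho}K\le1$. Then $\E Z=q^ne^{o(n)}$, and the same holds for the contribution $Z_{\rm bal}$ of balanced colorings.

Consider a pair of balanced colorings with joint distribution $\rho$, and put $\chi^2=q^2\|\rho\|_2^2-1$. Up to $o(1)$ errors, $\E_{\rho\otimes\rho}[K\otimes K]=1+\theta^2\chi^2$, and every entry of $q^2\rho$ is at most $q$. The inequality $x\log x-x+1\ge3(x-1)^2/(2(x+2))$ gives
\[
\mathrm{KL}(\rho\,\|\,\text{uniform})\ge\frac{3\chi^2}{2(q+2)}\ge\frac d2\log(1+\theta^2\chi^2).
\]
Hence $\E Z_{\rm bal}^2\le q^{2n}e^{o(n)}$. By the Paley--Zygmund inequality, $Z\ge q^ne^{-o(n)}$ with probability $e^{-o(n)}$.

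Since $w>0$, Azuma's inequality shows that $n^{-1}\log Z$ is exponentially concentrated. Together with the first moment bound, this gives $n^{-1}\log Z\to\log q$ in probability. Conditioning on simplicity and undoing the normalization yields the Bethe formula.
\end{proof}

\end{document}
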